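# A Short Proof of the Optimal Rate for Distributed Semi-Supervised Minimum Error Entropy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Hu showed that distributed kernel gradient descent for the minimum error entropy (MEE) principle attains the minimax rate of regression, and that unlabeled data enlarge the admissible number of local machines. We give a short proof of their theorem. One deterministic inequality, valid for every regularity index, reduces the sample error to two random variables. One concentration lemma bounds both. The argument also removes the logarithmic factor and one of the two restrictions from the condition on the number of machines.

**Keywords:** MEE algorithm; distributed method; semi-supervised learning; gradient descent; resolvent identity; reproducing kernel Hilbert spaces

## 1. Introduction

The MEE principle fits a predictor by making the entropy of its error small [1,2]. It is used in place of least squares when the noise is far from Gaussian. Its empirical form involves only differences of residuals, so it can be treated as a pairwise learning problem [3].

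Let $\mathcal X$ be a compact metric space and let $K$ be a Mercer kernel on $\mathcal X^2$, with reproducing kernel Hilbert space $\mathcal H_K$ and sections $K_{(x,x')}=K((x,x'),\cdot)$. Given data $D=\{(x_i,y_i)\}_{i=1}^N$, a windowing function $G$, a scale $h>0$ and a step size $\eta>0$, the gradient descent MEE algorithm is defined by $f_{1,D}=0$ and

$$
f_{t+1,D}=f_{t,D}+\frac{\eta}{N^2}\sum_{i,j=1}^N G'\Big(\frac{\varrho_{ij}^2}{h^2}\Big)\varrho_{ij}K_{(x_i,x_j)},\qquad \varrho_{ij}=f_{t,D}(x_i,x_j)-y_i+y_j. \tag{1}
$$

Each step visits $N^2$ pairs, which makes it natural to divide the data among several machines and average their outputs [4]. Wang and Hu [5] obtained the optimal learning rate for this scheme in the presence of unlabeled data.

This paper reproves their main theorem with three simplifications. First, the reciprocal of the gradient descent polynomial is 1-Lipschitz, so a resolvent identity replaces the nested sums over iterations. Second, a single Hilbert norm controls the average of the local errors and their individual sizes at once, so no union bound over machines is needed. Third, targets inside and outside $\mathcal H_K$ are handled by the same estimate. Apart from textbook facts, the only result used without proof is a moment inequality for sums of independent Hilbert space vectors [6].

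Table 1 collects the main symbols.

**Table 1.** Notation.

| Notation | Meaning |
|---|---|
| $N$, $S$, $m$ | numbers of labeled examples, unlabeled examples and machines |
| $n$, $q$ | labeled and total sample sizes on one machine: $N=mn$, $N+S=mq$ |
| $L$, $L_l$ | the integral operator on $\mathcal H_K$ and its empirical version on machine $l$ |
| $b$, $b_l$ | the function $L_Kf_\rho$ and its empirical version on machine $l$ |
| $P_t$ | the polynomial of $t$ gradient descent steps |
| $W$ | the operator $(L+T^{-1}I)^{1/2}$, where $T$ is the number of iterations |

## 2. Algorithms and Main Results

The setting is that of [5]. Let $\rho$ be a Borel probability measure on $\mathcal Z=\mathcal X\times[-M,M]$, with marginal $\rho_{\mathcal X}$ and regression function $g_\rho(x)=\mathbb E[y\mid x]$. The target is $f_\rho(x,x')=g_\rho(x)-g_\rho(x')$, and errors are measured in $L^2=L^2(\rho_{\mathcal X}\otimes\rho_{\mathcal X})$.

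We draw $N$ labeled examples from $\rho$ and $S\ge0$ unlabeled examples from $\rho_{\mathcal X}$, all independently, and share each sample equally among $m$ machines. Machine $l$ holds inputs $x_{l,1},\dots,x_{l,q}$, of which the first $n$ carry labels $y_{l,i}$. With the rescaling of [7,8], its training set is

$$
\tilde D_l=\{(x_{l,i},\tilde y_{l,i})\}_{i=1}^q,\qquad 
\tilde y_{l,i}=\begin{cases}(q/n)\,y_{l,i},& i\le n,\\ 0,& i>n.\end{cases}
$$

Every machine runs Equation (1) on its own training set, and the global estimator is

$$
\bar f_{t,\tilde D}=\frac1m\sum_{l=1}^m f_{t,\tilde D_l}. \tag{2}
$$

As in [5], we assume that $\|K_{(x,x')}\|_K\le1$ everywhere, that $G$ is differentiable, and that for some $C_G,c_p,p>0$,

$$
G'(0)=-1,\qquad -C_G\le G'(u)<0,\qquad |G'(u)+1|\le c_pu^p\qquad(u>0). \tag{3}
$$

The step size is fixed, with $0<\eta\le\min\{1,C_G^{-1}\}$.

Define $L_Kf=\iint f(x,x')K_{(x,x')}\,d\rho_{\mathcal X}(x)\,d\rho_{\mathcal X}(x')$ for $f\in L^2$. The regularity and capacity conditions are

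$$
f_\rho=L_K^r\phi\qquad\text{for some } r>0,\ \phi\in L^2, \tag{4}
$$

$$
\mathcal N(\lambda):=\operatorname{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le C_0\lambda^{-\beta}\qquad\text{for all }\lambda>0, \tag{5}
$$

where $C_0>0$ and $0<\beta\le1$.

**Theorem 1 (Main Result).** *Suppose that Equations (4) and (5) hold with $r+\beta\ge\frac12$. Fix $\kappa\ge1$, and let $T$ be an integer with $\kappa^{-1}\le TN^{-\frac1{2r+\beta}}\le\kappa$. If*

$$
m\le (N+S)^{\frac12}N^{-\frac{\beta+1}{4r+2\beta}}, \tag{6}
$$

*then for every $0<\delta<1$, with probability at least $1-\delta$,*

$$
\|\bar f_{T+1,\tilde D}-f_\rho\|_{L^2}\le C\Big\{N^{-\frac r{2r+\beta}}\log^3\frac{24}\delta+h^{-2p}(N+S)^{2p+1}N^{\frac{p+3/2}{2r+\beta}-(2p+1)}\Big\}. \tag{7}
$$

*The constant $C$ depends only on $r,\beta,C_0,\|\phi\|_{L^2},M,\eta,p,c_p$ and $\kappa$.*

The theorem of Wang and Hu is a special case.

**Corollary 1** ([5], Theorem 1)**.** *Suppose that Equations (4) and (5) hold with $r+\beta\ge\frac12$. Let $T$ be $\lfloor N/4\rfloor^{\frac1{2r+\beta}}$, rounded to an integer in either direction. If $N+S\ge N^{\frac{\beta+1}{2r+\beta}}$ and*

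$$
m<\frac{\min\big\{(N+S)^{\frac12}N^{-\frac{\beta+1}{4r+2\beta}},\ (N+S)^{\frac13}N^{-\frac{2-2r-\beta}{6r+3\beta}}\big\}}{\log^6N}, \tag{8}
$$

*then for every $0<\delta<1$, with probability at least $1-\delta$,*

$$
\|\bar f_{T+1,\tilde D}-f_\rho\|_{L^2}\le C'\max\Big\{N^{-\frac r{2r+\beta}},\ h^{-2p}(N+S)^{2p+1}N^{\frac{p+3/2}{2r+\beta}-(2p+1)}\Big\}\log^4\frac{24}\delta,
$$

*where $C'$ does not depend on $N,S,m,h$ or $\delta$.*

**Proof.** If $N<4$, the estimator is zero and its error is at most $2M$. If $N\ge4$, Equation (8) implies Equation (6). Moreover, $\lfloor N/4\rfloor\ge N/7$, $2r+\beta>\frac12$, and rounding costs at most a factor of 2. Hence Theorem 1 applies with $\kappa=98$. □

**Remark 1.** For sufficiently large $h$, Equation (7) gives $N^{-r/(2r+\beta)}$, the minimax rate of kernel regression [9]. The gain of Equation (6) over Equation (8) can be polynomial when $\beta<1$. For example, Equation (6) allows $m=N$ once $N+S\ge N^{2+\frac{1+\beta}{2r+\beta}}$, whereas Equation (8) requires $N+S>N^{2+\frac2{2r+\beta}}\log^{18}N$.

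**Remark 2.** The proof in [5] builds on [10–13]. It imports bounds for five random quantities, inserts a bound for the local iterates into a second sum over iterations, takes a union bound over machines, and treats $r<\frac12$ and $r\ge\frac12$ in separate theorems. For pointwise losses without unlabeled data, larger ranges of $m$ are known. Lin and Cevher [14] treat least squares in expectation. Meng et al. [15] treat robust losses for $r>\frac12$, with an extra logarithm at $r=\frac12$. These results do not cover Corollary 1, but they suggest that Equation (6) need not be sharp.

**Remark 3.** Several ingredients below are known. Lemma 1 goes back to [16], and Lemma 2 follows [5,11]. The iterated resolvent identity in Lemma 3 is the second order decomposition of [17]. Passing from a scalar Lipschitz bound to a Hilbert–Schmidt bound is classical [18], as is splitting a dependent sum into independent blocks [19,20]. The inverse of the gradient descent polynomial also appears in [15], where it defines a communication scheme. To our knowledge, the use of its Lipschitz property in this problem and the norm in Equation (13) are new.

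## 3. Proof of Main Result

Let $L$ denote $L_K$ acting on $\mathcal H_K$. It is positive and of trace class, with the same nonzero eigenvalues as $L_K$. Fix an orthonormal basis $\{\psi_i\}$ of $\mathcal H_K$ with $L\psi_i=\lambda_i\psi_i$, where $0\le\lambda_i\le1$, and put $W=(L+T^{-1}I)^{1/2}$. The reproducing property gives $\|f\|_{L^2}^2=\langle Lf,f\rangle_K$ for $f\in\mathcal H_K$, and $\|L_Kf\|_K=\|L_K^{1/2}f\|_{L^2}$ for $f\in L^2$. In particular,

$$
\|f\|_{L^2}\le\min\{\|f\|_K,\|Wf\|_K\}\quad(f\in\mathcal H_K),\qquad \|W^{-1}\|\le\sqrt T. \tag{9}
$$

Let $P_t(x)=\eta\sum_{j=0}^{t-1}(1-\eta x)^j$. For $0\le x\le1$ and $1\le t\le T$, the value $P_t(x)$ is nondecreasing in $t$, and

$$
\eta\le P_t(x)\le T,\qquad xP_t(x)=1-(1-\eta x)^t\le1,\qquad\text{so that}\qquad\|WP_t(L)W\|\le2. \tag{10}
$$

With $b=L_Kf_\rho$, the data-free iterate is $f_{T+1}=P_T(L)b$. We bound the approximation error $f_{T+1}-f_\rho$ first, and then the sample error $\bar f_{T+1,\tilde D}-f_{T+1}$.

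### 3.1. Approximation Error

**Lemma 1.** *Under Equation (4),*

$$
\|f_{T+1}-f_\rho\|_{L^2}\le\Big(\frac r{e\eta}\Big)^r\|\phi\|_{L^2}T^{-r},\qquad \|f_{T+1}\|_K\le\|\phi\|_{L^2}T^{\max\{r,\frac12\}-r}.
$$

**Proof.** We have $f_\rho-f_{T+1}=(I-\eta L_K)^TL_K^r\phi$ and $x^r(1-\eta x)^T\le x^re^{-\eta Tx}\le(r/(e\eta T))^r$ on $[0,1]$. This gives the first bound.

For the second, $\|f_{T+1}\|_K=\|L_K^{r+1/2}P_T(L_K)\phi\|_{L^2}$. With $\alpha=\min\{r+\frac12,1\}$, Equation (10) gives $x^{r+1/2}P_T(x)\le(xP_T(x))^\alpha P_T(x)^{1-\alpha}\le T^{1-\alpha}$. □

### 3.2. Sample Error

Write $f\otimes f$ for the operator $\langle\cdot,f\rangle_Kf$. On machine $l$, set

$$
\begin{aligned}
L_l&=\frac1{q^2}\sum_{i,j=1}^qK_{(x_{l,i},x_{l,j})}\otimes K_{(x_{l,i},x_{l,j})},\\
b_l&=\frac1{q^2}\sum_{i,j=1}^q(\tilde y_{l,i}-\tilde y_{l,j})K_{(x_{l,i},x_{l,j})}
=\frac1{nq}\sum_{i=1}^n\sum_{j=1}^q y_{l,i}\big(K_{(x_{l,i},x_{l,j})}-K_{(x_{l,j},x_{l,i})}\big),
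\end{aligned} \tag{11}
$$

and let $\Delta_l=L-L_l$. Note that $0\le L_l\le I$. The next lemma, proved in Appendix A, replaces each MEE iterate by the least squares iterate $P_T(L_l)b_l$.

**Lemma 2.** *For every $l$,*

$$
\|f_{T+1,\tilde D_l}-P_T(L_l)b_l\|_K\le c_p\Big(\frac{4M(N+S)}N\Big)^{2p+1}h^{-2p}\,T^{p+\frac32}.
$$

We now compare $P_t(L_l)$ with $P_t(L)$. Since $P_{t+1}(x)=P_t(x)(1-\eta x)+\eta$, induction on $t$ gives, for any bounded operators $A$ and $A'$,

$$
P_t(A)-P_t(A')=\eta\sum_{j=1}^{t-1}P_j(A)(A'-A)(I-\eta A')^{t-1-j}. \tag{12}
$$

**Lemma 3.** *Let $\theta_l=\sqrt T\,\|W^{-1}\Delta_l\|_{HS}$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. For $1\le t\le T$,*

$$
\|W(P_t(L_l)-P_t(L))W\|\le4\theta_l(1+\theta_l).
$$

**Proof.** For numbers $x,x'\in[0,1]$, Equation (12) gives $|P_t(x)-P_t(x')|\le P_t(x)\,|x-x'|\,P_t(x')$. Thus $1/P_t$ is 1-Lipschitz on $[0,1]$.

Put $\Gamma=P_t(L)^{-1}-P_t(L_l)^{-1}$. By the spectral theorem for $L_l$,

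$$
\|\Gamma\psi_i\|_K=\big\|\big(P_t(\lambda_i)^{-1}I-P_t(L_l)^{-1}\big)\psi_i\big\|_K\le\|(\lambda_iI-L_l)\psi_i\|_K=\|\Delta_l\psi_i\|_K.
$$

Square, divide by $\lambda_i+T^{-1}$ and sum over $i$. As $\Gamma$ and $\Delta_l$ are self-adjoint, this yields

$$
\|W^{-1}\Gamma\|=\|\Gamma W^{-1}\|\le\|\Delta_lW^{-1}\|_{HS}=\theta_l/\sqrt T.
$$

The resolvent identities $P_t(L_l)-P_t(L)=P_t(L)\Gamma P_t(L_l)=P_t(L_l)\Gamma P_t(L)$ combine to give

$$
P_t(L_l)-P_t(L)=P_t(L)\big[\Gamma+\Gamma P_t(L_l)\Gamma\big]P_t(L).
$$

By Equations (9) and (10), the norm in the lemma is therefore at most

$$
4\big(\|W^{-1}\Gamma W^{-1}\|+T\|\Gamma W^{-1}\|^2\big)\le4(\theta_l+\theta_l^2).\qquad\square
$$

To treat all machines together, for a Hilbert space $\mathcal H$ we equip $\mathcal H^m$ with the Hilbert norm

$$
\|(\xi_l)_l\|_*=\frac1m\bigg(\Big\|\sum_{l=1}^m\xi_l\Big\|^2+\sum_{l=1}^m\|\xi_l\|^2\bigg)^{1/2}. \tag{13}
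$$

Taking for $\mathcal H$ the Hilbert–Schmidt operators on $\mathcal H_K$, and then $\mathcal H_K$ itself, define

$$
\mathcal U=\|(W^{-1}\Delta_l)_l\|_*,\qquad \mathcal V=\|(W^{-1}(b_l-b))_l\|_*.
$$

**Theorem 2.** *For every sample,*

$$
\Big\|\frac1m\sum_{l=1}^mP_T(L_l)b_l-f_{T+1}\Big\|_{L^2}\le4\big(1+m\sqrt T\,\mathcal U\big)^2\big(\mathcal V+\|f_{T+1}\|_K\,\mathcal U\big).
$$

**Proof.** Let $\Theta=m\sqrt T\,\mathcal U$, so that $\sum_l\theta_l^2\le\Theta^2$. Take $\xi\in\mathcal H_K^m$ and $1\le t\le T$, and write $P_t(L_l)=P_t(L)+(P_t(L_l)-P_t(L))$. Equations (9) and (10), Lemma 3 and the Cauchy–Schwarz inequality give

$$
\Big\|\frac1m\sum_lP_t(L_l)W\xi_l\Big\|_{L^2}\le\frac2m\Big\|\sum_l\xi_l\Big\|_K+\frac4m\sum_l\theta_l(1+\theta_l)\|\xi_l\|_K\le4(1+\Theta)^2\|\xi\|_*. \tag{14}
$$

With $v_t=\eta(I-\eta L)^{T-1-t}b$, Equation (12) gives

$$
P_T(L_l)b_l-f_{T+1}=P_T(L_l)(b_l-b)+\sum_{t=1}^{T-1}P_t(L_l)\Delta_lv_t.
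$$

Average over $l$ and apply Equation (14) to each term. The error is at most $4(1+\Theta)^2\big(\mathcal V+\sum_t\|\Phi v_t\|_*\big)$, where $\Phi f=(W^{-1}\Delta_lf)_l$.

It remains to bound the last sum. We have $\sum_i\|\Phi\psi_i\|_*^2=\mathcal U^2$ and

$$
\sum_{t=1}^{T-1}|\langle v_t,\psi_i\rangle_K|\le P_T(\lambda_i)\,|\langle b,\psi_i\rangle_K|=|\langle f_{T+1},\psi_i\rangle_K|.
$$

Expanding each $v_t$ in the basis $\{\psi_i\}$, we conclude that

$$
\sum_t\|\Phi v_t\|_*\le\sum_i|\langle f_{T+1},\psi_i\rangle_K|\,\|\Phi\psi_i\|_*\le\|f_{T+1}\|_K\,\mathcal U.\qquad\square
$$

To estimate $\mathcal U$ and $\mathcal V$, we use the following case of Pinelis's inequality ([6], Theorem 4.1). If $X_i$ are finitely many independent centered vectors in a separable Hilbert space and $\|X_i\|\le R$, then for every real $k\ge2$,

$$
\Big(\mathbb E\Big\|\sum_iX_i\Big\|^k\Big)^{1/k}\le c\,k\Big(R+\Big(\sum_i\mathbb E\|X_i\|^2\Big)^{1/2}\Big), \tag{15}
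$$

where $c$ is an absolute constant.

**Lemma 4.** *Let $z,z'$ and $z_{l,i}$ $(l\le m,\ i\le q)$ be independent with law $\rho$. Let $\zeta$ be a measurable map from $\mathcal Z^2$ to a separable Hilbert space $\mathcal H$, with $\|\zeta\|\le B$ everywhere, $\mathbb E\|\zeta(z,z')\|^2\le\sigma^2$ and $\mathbb E\zeta(z,z')=\mu$. For an integer $1\le a\le q$, put*

$$
\xi_l=\frac1{aq}\sum_{i=1}^a\sum_{j=1}^q\zeta(z_{l,i},z_{l,j})-\mu.
$$

*There is an absolute constant $c'$ such that, for every $k\ge2$, with probability at least $1-e^{-k}$,*

$$
\|\xi\|_*\le c'k\Big(\frac\sigma{\sqrt{ma}}+\frac B{ma}+\frac Bq\Big).
$$

**Proof.** Read the second index of $z_{l,i}$ modulo $q$. Let $X^d_{l,i}\in\mathcal H^m$ have $l$-th entry $\zeta(z_{l,i},z_{l,i+d})-\mu$ and all other entries zero. Then

$$
\xi=\frac1{aq}\sum_{d=0}^{q-1}Z_d,\qquad Z_d=\sum_{l\le m,\ i\le a}X^d_{l,i},\qquad\|X^d_{l,i}\|_*\le\frac{2\sqrt2B}m\le\frac{3B}m.
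$$

The diagonal term satisfies $\|Z_0\|_*\le3aB$.

Fix $d\ne0$. Each $X^d_{l,i}$ is centered, with $\mathbb E\|X^d_{l,i}\|_*^2\le2\sigma^2/m^2$. It shares a sample point with at most two other summands of $Z_d$, namely those indexed by $(l,i\pm d)$. Greedy coloring therefore splits the summands into three classes, each consisting of independent vectors. Applying Equation (15) in $(\mathcal H^m,\|\cdot\|_*)$ to each class gives

$$
(\mathbb E\|Z_d\|_*^k)^{1/k}\le3ck\Big(\frac{3B}m+\sigma\sqrt{\frac{2a}m}\Big).
$$

By Minkowski's inequality,

$$
(\mathbb E\|\xi\|_*^k)^{1/k}\le\frac{3B}q+3ck\Big(\frac{3B}{ma}+\frac{\sqrt2\,\sigma}{\sqrt{ma}}\Big).
$$

By Markov's inequality, $\|\xi\|_*$ exceeds $e$ times this bound with probability at most $e^{-k}$. □

**Proof of Theorem 1.** We write $\lesssim$ for an inequality up to a constant depending only on the parameters listed in the theorem. Let $k=\log(24/\delta)>3$ and $\varepsilon=\sqrt{T^\beta/(N+S)}$.

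The choice of $T$, Equation (6) and $r+\beta\ge\frac12$ give

$$
m\sqrt T\,\varepsilon\lesssim1,\qquad \varepsilon\le\sqrt{T^\beta/N}\lesssim T^{-r},\qquad \sqrt T/N\lesssim T^{\frac12-2r-\beta}\le T^{-r}. \tag{16}
$$

Consequently,

$$
\varepsilon\lesssim T^{-\max\{r,\frac12\}},\qquad \sqrt T/q\le m\sqrt T\,\varepsilon^2\lesssim\varepsilon. \tag{17}
$$

Attach to each unlabeled input an unobserved label drawn from $\rho(\cdot\mid x)$, so that the $z_{l,i}=(x_{l,i},y_{l,i})$ are independent with law $\rho$. These extra labels do not enter Equation (11). Observe that

$$
\|W^{-1}K_{(x,x')}\|_K\le\sqrt T,\qquad\mathbb E\|W^{-1}K_{(x,x')}\|_K^2=\operatorname{Tr}(W^{-2}L)=\mathcal N(T^{-1})\le C_0T^\beta.
$$

Hence Lemma 4 applies, with $B\lesssim\sqrt T$ and $\sigma^2\lesssim T^\beta$, to both of the following choices:

- $a=q$ and $\zeta(z,z')=W^{-1}(K_{(x,x')}\otimes K_{(x,x')})$, whose mean is $W^{-1}L$;
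- $a=n$ and $\zeta(z,z')=yW^{-1}(K_{(x,x')}-K_{(x',x)})$, whose mean is $W^{-1}\mathbb E[(g_\rho(x)-g_\rho(x'))K_{(x,x')}]=W^{-1}b$.

By Equation (11), $\|\xi\|_*$ equals $\mathcal U$ in the first case and $\mathcal V$ in the second. Thus, with probability at least $1-2e^{-k}\ge1-\delta$,

$$
\mathcal U\lesssim k\Big(\varepsilon+\frac{\sqrt T}q\Big)\lesssim k\varepsilon,\qquad
\mathcal V\lesssim k\Big(\sqrt{\frac{T^\beta}N}+\frac{\sqrt T}N+\frac{\sqrt T}q\Big)\lesssim kT^{-r}.
$$

On this event, $m\sqrt T\,\mathcal U\lesssim k$ by Equation (16), and $\|f_{T+1}\|_K\,\mathcal U\lesssim kT^{-r}$ by Lemma 1 and Equation (17). Theorem 2 then gives

$$
\Big\|\frac1m\sum_lP_T(L_l)b_l-f_{T+1}\Big\|_{L^2}\lesssim k^3T^{-r}.
$$

Adding the errors in Lemmas 1 and 2, we obtain

$$
\|\bar f_{T+1,\tilde D}-f_\rho\|_{L^2}\lesssim k^3T^{-r}+h^{-2p}\Big(\frac{N+S}N\Big)^{2p+1}T^{p+\frac32}.
$$

Since $T$ is within a factor $\kappa$ of $N^{1/(2r+\beta)}$, this is Equation (7). □

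## 4. Conclusions

The learning rate of the distributed semi-supervised MEE algorithm follows from a comparison with least squares, a resolvent estimate and one concentration lemma. The restriction on $m$ keeps the joint perturbation $m\sqrt T\,\mathcal U$ of the local operators of constant order. This quantity does not involve the labels, which explains why unlabeled data allow more machines. The condition $r+\beta\ge\frac12$ enters the proof of Theorem 1 only to absorb the term $\sqrt T/N$.

## Appendix A. Proof of Lemma 2

Fix $l$ and omit it from the sample points. Write $u_t=f_{t,\tilde D_l}$, $K_{ij}=K_{(x_i,x_j)}$ and $Y_{ij}=\tilde y_i-\tilde y_j$. Then $|Y_{ij}|\le\tilde M:=2M(N+S)/N$. At step $t$, put

$$
\varrho_{ij}=u_t(x_i,x_j)-Y_{ij},\qquad \omega_{ij}=-\eta G'(\varrho_{ij}^2/h^2)\in[0,1].
$$

With $\operatorname{Av}$ denoting the average over all $q^2$ pairs, Equation (1) reads $u_{t+1}=u_t-\operatorname{Av}(\omega_{ij}\varrho_{ij}K_{ij})$.

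By convexity, $\|\operatorname{Av}(\omega_{ij}\varrho_{ij}K_{ij})\|_K^2\le\operatorname{Av}(\omega_{ij}\varrho_{ij}^2)$. Hence

$$
\|u_{t+1}\|_K^2-\|u_t\|_K^2\le\operatorname{Av}\big[\omega_{ij}\big(\varrho_{ij}^2-2\varrho_{ij}u_t(x_i,x_j)\big)\big]=\operatorname{Av}\big[\omega_{ij}\big(Y_{ij}^2-u_t(x_i,x_j)^2\big)\big]\le\tilde M^2.
$$

Since $u_1=0$, it follows that $\|u_t\|_K\le\tilde M\sqrt T$ and $|\varrho_{ij}|\le2\tilde M\sqrt T$ for all $t\le T$.

As $\operatorname{Av}(\varrho_{ij}K_{ij})=L_lu_t-b_l$, the iteration can also be written as

$$
u_{t+1}=(I-\eta L_l)u_t+\eta b_l+E_t,\qquad E_t=\operatorname{Av}\big[(\eta-\omega_{ij})\varrho_{ij}K_{ij}\big].
$$

Equation (3) gives $\|E_t\|_K\le c_ph^{-2p}(2\tilde M\sqrt T)^{2p+1}$. Solving the recursion and using $\|I-\eta L_l\|\le1$, we obtain

$$
\|u_{T+1}-P_T(L_l)b_l\|_K=\Big\|\sum_{t=1}^T(I-\eta L_l)^{T-t}E_t\Big\|_K\le c_p(2\tilde M)^{2p+1}h^{-2p}\,T^{p+\frac32}.\qquad\square
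$$
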